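# Cutoff for the covariate-free cumulative probit Gibbs sampler with arbitrary category counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data augmentation sampler for the cutpoints of the cumulative probit model without covariates, under the conjugate prior, when every category is observed. The number of categories and their counts are otherwise arbitrary. We prove that the sampler has a total variation cutoff along every sequence of data sets with sample size $n\to\infty$. Its mixing time is of order $R\log n$, where $R$ is an explicit dispersion statistic of the responses. If $R/\log^2n\to\infty$, the worst-case distance to the posterior is $2\Phi(D/2)-1+o(1)$ at all times, where $D^2$ is a Pearson statistic of the mean of the chain. The same argument gives the cutoff profile of the adjacent walk on the simplex for every symmetric beta resampling law.

## 1 Introduction

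A user of a Markov chain Monte Carlo method has to decide how long to run it. For the data augmentation (DA) procedure, which alternates between latent variables and the parameter, the answer depends strongly on the augmented model. The procedure is especially slow when the support of the latent variables moves with the parameter. The best known case is the cutpoint update of Albert and Chib [1] for ordinal data; see Cowles [7].

Kamatani [12] analyzed this mechanism for binary data. For fixed sample size $n$ he proved uniform ergodicity. For the stationary chain and $n\to\infty$, he derived an Ornstein–Uhlenbeck limit on the time scale $n$. Degeneracy for a fixed number of categories is proved in [13]. The quantitative bounds of Qin and Hobert [17] and of Ascolani and Zanella [2] concern the regular augmentation of the binary model. Here we determine the number of iterations for the non-regular sampler from the worst initial value, for any number of categories, with no assumption on how the data were generated.

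Consider the model

$$y\sim\mathcal N(0,1),\qquad x=j\ \text{ if }\ \vartheta_{j-1}<y\le\vartheta_j\qquad(j=1,\dots,K),$$

where $K\ge2$, $\vartheta_0=-\infty$ and $\vartheta_K=\infty$. The prior of $(\vartheta_1,\dots,\vartheta_{K-1})$ is the law of an ordered standard normal sample. The case $K=2$ is the model of [12]. Let $n_j$ be the number of observations $x^1,\dots,x^n$ equal to $j$. We assume throughout that $n_j\ge1$ for all $j$, and put

$$a_j=n_j+1,\qquad N=\textstyle\sum_ja_j=n+K.$$

Let $\Phi$ be the standard normal distribution function, $\theta_j=\Phi(\vartheta_j)$ and $p_j=\theta_j-\theta_{j-1}$. The posterior $\pi$ of $p$ is Dirichlet$(a_1,\dots,a_K)$. On this scale one iteration of the DA procedure is

$$\textbf{simulate }y^i\sim U(\theta_{x^i-1},\theta_{x^i})\text{ for all }i,\quad\textbf{simulate }\theta_j\sim U\Big(\max_{x^i=j}y^i,\min_{x^i=j+1}y^i\Big)\text{ for }0<j<K.\tag{1}$$

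Write $p(t)$ for the resulting chain on the closed simplex, and set

$$d(t)=\sup_p\sup_A|\mathbb P_p(p(t)\in A)-\pi(A)|,\qquad t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\}.\tag{2}$$

A sequence of chains has a *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1/4)\to1$ for every $\varepsilon\in(0,1)$.

Two statistics describe the answer. With $m$ a sample median of the responses, let

$$R=\max_{r\ge1}\ r\cdot\#\{i:|x^i-m|\ge r\},\qquad D(t)^2=\max_p\sum_{j=1}^K\frac{(N\,\mathbb E_p[p_j(t)]-a_j)^2}{a_j}.\tag{3}$$

The second is Pearson's statistic for the mean of the chain. It is explicit, because $\mathbb E_p[p(t)]=pQ^t$, where $Q$ is the tridiagonal stochastic matrix with $Q(j,j\pm1)=1/(2a_j)$. Put $t^*=\min\{t:D(t)\le1\}$ and $G(u)=2\Phi(u/2)-1$.

**Theorem 1**
*Consider the procedure (1) with $K\ge2$ and all $n_j\ge1$. There are absolute constants $c,C>0$ such that, for every such data set,*

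$$cR\log n\le t_{\rm mix}(1/4)\le CR\log n.$$

*Along any sequence of such data sets with $n\to\infty$, where $K$ may depend on $n$, the following hold for every $\varepsilon\in(0,1)$.*

1. *The procedure has a cutoff.*
2. *If $R\to\infty$, then $t_{\rm mix}(\varepsilon)/t^*\to1$.*
3. *If $R/\log^2n\to\infty$, then $t_{\rm mix}(\varepsilon)=t^*+O(R)$ and*
$$\sup_{t\ge0}|d(t)-G(D(t))|\to0.$$

Since $R\ge n-\max_jn_j$, the last condition is mild. The condition in the second claim cannot be dropped (Section 3.1).

The closest earlier result is that of Caputo, Labbé and Lacoin [3]. They proved cutoff for the adjacent walk on the simplex of Randall and Winkler [19]. The procedure (1) with all $n_j=1$ is the even–odd scan of that walk. Their theorem is for a homogeneous system with log-concave beta resampling, and it gives the first order of the mixing time. Theorem 1 allows arbitrary inhomogeneity. Theorem 11 gives the window and profile for their chain, without log-concavity. Gaussian profiles are known for exclusion on the circle (Lacoin [15]), and cutoff is known for mean-field exchange models (Caputo, Quattropani and Sau [4]).

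Our starting point is the hidden temperature representation of De Masi, Ferrari and Gabrielli [8]; see also [11, 14]. The use of a dual averaging process together with a Nash inequality to prove cutoff is due to Quattropani and Sau [18]. We add a total variation estimate valid for every initial value, fluctuation bounds that are uniform in the counts, and a lower tail bound for very imbalanced data. As in Diaconis, Khare and Saloff-Coste [9], conjugacy is essential to the method. We claim nothing for models with covariates.

## 2 Key properties

In this section $a_1,\dots,a_K$ are any positive numbers, $N$ is their sum and $\pi$ is Dirichlet$(a_1,\dots,a_K)$. Probability vectors are rows and functions are columns, so $pf=\sum_jp_jf_j$. Put

$$\langle f,g\rangle=\sum_ja_jf_jg_j,\qquad\|f\|^2=\langle f,f\rangle,\qquad f^\circ=f-\frac{\langle f,1\rangle}N,\qquad\delta_x=\frac{1_{\{x\}}}{a_x}.$$

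We call $f$ centered if $f=f^\circ$. We write $\|\nu-\pi\|_{\rm TV}=\sup_A|\nu(A)-\pi(A)|$.

Let $M,M_1,M_2,\dots$ be i.i.d. random stochastic matrices, and let $Q=\mathbb EM$ and $p(t)=pM_1\cdots M_t$. Define $d(t)$ and $D(t)$ by (2) and (3), and let $\eta(t)=D(t)^2/N^2$. Let $\xi_j$ be independent gamma variables with shapes $a_j$, independent of the matrices. Then $\omega=\xi/\sum_j\xi_j$ has law $\pi$ and is independent of $\sum_j\xi_j$.

We impose the following conditions, with a constant $\kappa\ge1$.

1. All $a_j\ge1/\kappa$, and the matrix $(\omega_jM(j,k))_{j,k}$ has the same law as its transpose.
2. All $2\times2$ minors of $M$ are nonnegative.
3. The eigenvalues of $Q$ are nonnegative, and $\eta(u)\le\kappa(1+u)^{-1/2}$ for all integers $u\ge0$.
4. For all $f$ and all integers $u\ge0$,
$$\mathbb E\|(Q^u(M-Q)f)^\circ\|^2\le\kappa\,\eta(u)\big(\|f^\circ\|^2-\mathbb E\|(Mf)^\circ\|^2\big).$$

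Constants $c,C$ depend only on $\kappa$ and may change from line to line.

By Condition 1 the chain is $\pi$-reversible and $Q$ is self-adjoint. Let $1=\rho_0\ge\rho_1\ge\cdots$ be the eigenvalues of $Q$, with orthonormal eigenvectors $\phi_k$ and $\phi_0$ constant. Put $\rho=\rho_1$ and $\lambda=1-\rho$.

**Theorem 2**
*Consider a sequence of chains satisfying Conditions 1–4 with the same $\kappa$. If $N\to\infty$ and $\lambda\log^2N\to0$, then $\sup_t|d(t)-G(D(t))|\to0$.*

We first record three facts. The maximum in (3) is attained at a vertex, so Condition 1 gives

$$\eta(t)=\max_x\|(Q^t\delta_x)^\circ\|^2=\max_x\sum_{k\ge1}\rho_k^{2t}\phi_k(x)^2=\max_{g=g^\circ,\ \|g\|=1}\|Q^tg\|_\infty^2.\tag{4}$$

Hence $\eta$ is log-convex. Condition 3 then gives $\lambda>0$ and

$$\eta(t+s)\le\rho^{2s}\eta(t),\qquad\rho^{2t}/N\le\eta(t)\le\kappa\rho^{2t}.\tag{5}$$

Next, $\mathrm{Var}(\omega f)=\|f^\circ\|^2/(N(N+1))$, and $\omega M\sim\pi$ by Condition 1. Conditioning on $M$ in $\mathrm{Var}(\omega Mf)$ yields

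$$\|f^\circ\|^2-\mathbb E\|(Mf)^\circ\|^2=\frac{N+1}N\,\mathrm{Var}\langle Mf,1\rangle.\tag{6}$$

Finally, for centered $f$, the $L^1$ Wasserstein distance satisfies

$$W_1\big(N\omega f,\ \mathcal N(0,\|f\|^2)\big)\le C\|f\|_\infty.\tag{7}$$

To see this, recall that a sum of independent centered variables $X_i$ with total variance $\sigma^2$ is within $W_1$-distance $C\sigma^{-2}\sum\mathbb E|X_i|^3$ of $\mathcal N(0,\sigma^2)$ [6, Chapter 4]. Apply this to $\xi f$ after splitting each $\xi_j$ into gamma variables of shape $s\le1$, whose third absolute central moments are at most $7s$. Also $\mathbb E|\xi f-N\omega f|=\mathbb E|\sum_j\xi_j-N|\,\mathbb E|\omega f|\le\|f\|/\sqrt N\le\|f\|_\infty$.

Let $H_t=M_t\cdots M_1$ and $\mu^x(t)=\langle H_t\delta_x,1\rangle$. For a stochastic matrix $H$ with no zero column, define

$$\Psi_{p,H}(\omega)_j=\sum_xp_x\frac{\omega_jH(j,x)}{(\omega H)_x}.$$

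**Lemma 3**
*The chain started at $p$ has at time $t$ the law of $\Psi_{p,H_t}(\omega)$. The matrix $H_t$ satisfies Conditions 1 and 2. The process $\mu^x(t)$ is a positive martingale with mean one, and*

$$\mathbb E\,\mu^x(t)^{-q}\le\mathbb E(a_x/\xi_x)^q\qquad(0<q<a_x).\tag{8}$$

*In particular, $1/\mu^x(t)$ is bounded in probability, uniformly in $x$, $t$ and the chain.*

**Proof** Let $\omega(s)=\omega M_1\cdots M_s$, and define a stochastic matrix $M_s^*$ by

$$\omega_j(s-1)M_s(j,k)=\omega_k(s)M_s^*(k,j).$$

By Condition 1, $(\omega(s),M_s^*)$ has the law of $(\omega,M)$. It is a function of $(\omega(s-1),M_s)$, so by induction $\omega(t),M_t^*,\dots,M_1^*$ are independent. With $H=M_t^*\cdots M_1^*$ we have

$$\omega_x\,(M_1\cdots M_t)(x,j)=\omega_j(t)H(j,x).$$

Summing over $j$ gives $\omega=\omega(t)H$. This proves the first claim and Condition 1 for $H_t$. Condition 2 follows from the Cauchy–Binet formula.

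The martingale property holds because $\langle Qf,1\rangle=\langle f,1\rangle$. Moreover $\mu^x(t)=\mathbb E[N\omega H_t\delta_x\mid H_t]$, and $N\omega H_t\delta_x$ has the law of $N\omega_x/a_x=\mathbb E[\xi_x/a_x\mid\omega]$. Two applications of Jensen's inequality give (8). For the last claim take $q=1/(2\kappa)$. ∎

For $H$ as above, let $f^x$ be the centered vector such that the $x$-th column of $H$ is proportional to $1+f^x$. For $H=H_t$ this is

$$f^x=N(H_t\delta_x)^\circ/\mu^x(t).\tag{9}$$

**Lemma 4**
*Let $H$ be a fixed stochastic matrix with no zero column and nonnegative $2\times2$ minors. Put $\epsilon=\|f^1\|_\infty+\|f^K\|_\infty$ and $B=\|f^1\|+\|f^K\|$. If $\epsilon\le c$, then*

$$\|f^x\|_\infty\le C\epsilon,\qquad\|f^x\|\le CB\qquad\text{for all }x.\tag{10}$$

*For any $p$, the law $\nu$ of $\Psi_{p,H}(\omega)$ satisfies, with $f=\sum_xp_xf^x$,*

$$\|\nu-\pi\|_{\rm TV}\le G(\|f\|)+C\epsilon(1+B^2),\qquad\|\nu-\pi\|_{\rm TV}\le CB.\tag{11}$$

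**Proof** Since $\epsilon\le\sqrt\kappa B$, both bounds in (11) are trivial if $\epsilon>c$. Assume that $\epsilon$ is small. Then the first and last columns are positive. The condition on minors shows that every column is positive and that

$$\frac{1+f^1_k}{1+f^1_j}\le\frac{1+f^x_k}{1+f^x_j}\le\frac{1+f^K_k}{1+f^K_j}\qquad(j<k).$$

As $f^x$ is centered, it follows that $\|f^x\|_\infty\le C\epsilon$ and $|f^x_k-f^x_j|\le C(|f^1_k-f^1_j|+|f^K_k-f^K_j|)$. The identity $\|g^\circ\|^2=(2N)^{-1}\sum_{j,k}a_ja_k(g_j-g_k)^2$ gives (10).

Write $\Psi=\sum_xp_xq^x$ with $q^x_j=\omega_j(1+f^x_j)/(1+\omega f^x)$. Use the first $K-1$ coordinates on the simplex, and let $\Sigma(q)=\mathrm{diag}(q)-q^{\sf T}q$ in these coordinates. Its determinant is $\prod_{j=1}^Kq_j$. With respect to the variables $\log(\omega_j/\omega_K)$, $j<K$, the derivative of $\omega$ is $\Sigma(\omega)$ and that of $\Psi$ is

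$$\sum_xp_x\Sigma(q^x)=\Sigma(\Psi)-\sum_xp_x(q^x-\Psi)^{\sf T}(q^x-\Psi).$$

This matrix is positive definite, so $\Psi$ is injective. Let its determinant be $J\det\Sigma(\Psi)$. Since $\det(I-A)\ge1-\mathrm{tr}A$ for $0\preceq A\preceq I$,

$$J\ge1-\sum_xp_x\sum_{j=1}^K\frac{(q_j^x-\Psi_j)^2}{\Psi_j}\ge1-C\epsilon^2.$$

By a change of variables, the ratio of the densities of $\pi$ and $\nu$ at $\Psi(\omega)$ is $L=J\prod_j(\Psi_j/\omega_j)^{a_j}$. Therefore $\|\nu-\pi\|_{\rm TV}=\mathbb E(1-L)_+$.

We have $\Psi_j/\omega_j=z(1+\tilde f_j)$, where

$$z=\sum_x\frac{p_x}{1+\omega f^x}\ge e^{-\omega f},\qquad\tilde f=\frac1z\sum_x\frac{p_xf^x}{1+\omega f^x}.$$

The vector $\tilde f$ is centered. By (10), $\|\tilde f\|_\infty\le C\epsilon$ and $\|\tilde f-f\|\le C\epsilon B$. Expanding $\log(1+\tilde f_j)$ to second order gives

$$\log L\ge-N\omega f-\tfrac12\|f\|^2-C\epsilon(1+B^2).$$

The function $u\mapsto(1-e^u)_+$ is nonincreasing and $1$-Lipschitz. Also $\mathbb E(1-e^{\sigma Z-\sigma^2/2})_+=G(\sigma)$ for standard normal $Z$. So (7) gives the first bound in (11). The second is trivial if $B>1$, and otherwise follows from the first, (10) and $G(u)\le u$. ∎

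The column $H_t\delta_x$ need not be close to its mean, because the first few steps can have an effect of order one. The next lemma shows that the later steps have little effect.

**Lemma 5**
*Let $\lambda\le1/2$, $\tau=\lceil1/\lambda\rceil$, $4\tau<t\le c\lambda^{-3/2}$ and $1\le w\le\tau$. Let $t'$ be uniform on $\{t-w+1,\dots,t\}$ and independent of everything else. For every $x$,*

$$\mathbb E\|(H_{t'}\delta_x-Q^{t'-w}H_w\delta_x)^\circ\|^2\le C\big(\eta(t)+\rho^{4t}\big)\big(w^{-1/2}+\lambda^{3/2}t\big),$$

$$\mathbb E\big(\mu^x(t')-\mu^x(w)\big)^2\le Cw^{-1/2}.$$

**Proof** Let $T(s)=H_s\delta_x$, $v(s)=\mathbb E\|T(s)^\circ\|^2$ and $e(s)=v(s-1)-v(s)$. By (6), $e(s)\ge0$. The terms in

$$T(u)-Q^{u-r}T(r)=\sum_{s=r+1}^uQ^{u-s}(M_s-Q)T(s-1)$$

are martingale differences. With $S(r,u)=\sum_{s=r+1}^u\eta(u-s)e(s)$, Condition 4 gives

$$\mathbb E\|(T(u)-Q^{u-r}T(r))^\circ\|^2\le\kappa S(r,u),\qquad v(u)\le\eta(u)+\kappa S(0,u).\tag{12}$$

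Sum the second inequality over time. Since $v$ is nonincreasing and $\sum_se(s)\le v(0)\le\kappa$,

$$v(u)\le\frac{1+\kappa^2}{1+u}\sum_{s=0}^u\eta(s)\le C(1+u)^{-1/2}.\tag{13}$$

By (6), $\mathbb E(\mu^x(t')-\mu^x(w))^2\le v(w)$. This proves the second claim.

For the first claim, let $\psi(u)=\eta(u)+(1+u)^{-1/2}\rho^{4u}$. This sequence is decreasing and log-convex, and it is comparable to $(1+u)^{-1/2}$ for $u\le4\tau$. For $u,u'\ge\tau$, log-convexity gives

$$\frac{\psi(u)}{\psi(u+\tau)}\le\frac{\psi(\tau)}{\psi(2\tau)}\le C,\qquad\psi(u)\psi(u')\le\psi(\tau)\psi(u+u'-\tau)\le C\sqrt\lambda\,\psi(u+u').$$

Suppose that $v(u)\le A\psi(u)$ for all $u<t$, and let $0\le r\le\tau$. We bound $\mathbb ES(r,t')$ over three ranges of $s$.

- If $r<s\le\tau$, then $\eta(t'-s)\le\psi(t-2\tau)\le C\psi(t)$. The sum of $e(s)$ over this range is at most $v(r)\le C(1+r)^{-1/2}$.
- A block $i\tau<s\le(i+1)\tau$ with $\tau\le i\tau<t-3\tau$ contributes at most $\psi(t-(i+2)\tau)\,A\psi(i\tau)\le CA\sqrt\lambda\,\psi(t)$. There are at most $\lambda t$ such blocks.
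- If $s>t-3\tau$, then $\mathbb E[\eta(t'-s);\,t'\ge s]\le w^{-1}\sum_{u<w}\eta(u)\le Cw^{-1/2}$. The sum of $e(s)$ over this range is at most $v(t-3\tau)\le CA\psi(t)$.

Thus, with $C$ independent of $A$,

$$\mathbb ES(r,t')\le C\psi(t)\big((1+r)^{-1/2}+A\lambda^{3/2}t+Aw^{-1/2}\big).\tag{14}$$

Taking $r=0$ and $w=\tau$, and using (12), we get $v(t)\le\mathbb Ev(t')\le C\psi(t)(1+A\lambda^{3/2}t)$. If $A$ is a large constant and $c$ is small, this is at most $A\psi(t)$. By (13) the hypothesis holds up to time $4\tau$, so by induction it holds up to time $c\lambda^{-3/2}$. Now use (12) and (14) with $r=w$. ∎

**Proof of Theorem 2** Let $w=\lceil\lambda^{-1/2}\rceil$. For $t\ge\log N/(4\lambda)$, log-convexity and (5) give

$$1\le\frac{\eta(t-3w)}{\eta(t)}\le\Big(\frac{\eta(0)}{\eta(t)}\Big)^{3w/t}\le\rho^{-6w}(\kappa N)^{3w/t}\to1.\tag{15}$$

By (5), the first time at which $D$ falls below a fixed level is eventually in this range. So every $\Delta\in(0,\infty)$ is the limit of $D(t)$ along some sequence of times. Both $d$ and $D$ are nonincreasing. It therefore suffices to show that $d(t)\to G(\Delta)$ whenever $D(t)\to\Delta\in(0,\infty)$.

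For such times, (5) gives $\lambda t\to\infty$, $\lambda t=O(\log N)$ and $N^2\rho^{4t}=O(1)$. In particular $\lambda^{3/2}t\to0$, and Lemma 5 applies. Define $f^x$ by (9) at time $t'$, and put

$$g^x=N(Q^{t'-w}H_w\delta_x)^\circ/\mu^x(w).$$

The vector $H_w\delta_x/\mu^x(w)$ is a convex combination of the $\delta_y$. Hence, by (4) and (15),

$$\|g^x\|\le D(t-2w)\to\Delta,\qquad\|g^x\|_\infty\le\eta(w)^{1/2}D(t-3w)\to0.$$

Lemmas 3 and 5 show that $\|f^x-g^x\|\to0$ in probability, uniformly in $x$.

*Upper bound.* In the notation of Lemma 4, $\epsilon\to0$ in probability, and $B\le2\Delta+1$ with probability tending to one. On the event $\{\epsilon\le c,\ B\le2\Delta+1\}$, all $\|f^x\|$ are bounded by (10). So the expectation of $\sum_xp_x(\|f^x\|-\Delta)_+$ on this event tends to zero uniformly in $p$. For each initial value, the distance to $\pi$ at time $t$ is at most that at time $t'$. Lemma 3, convexity of the total variation distance and (11) now give $\limsup d(t)\le G(\Delta)$.

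*Lower bound.* Let $x$ attain the maximum in (4) at time $t$, and let $g=N(Q^{t'}\delta_x)^\circ$. Then $D(t)\le\|g\|\le D(t-w)$, and $\|g\|_\infty\to0$ as above. Since $\mathbb E\mu^x(w)=1$ and $\mathbb E[\mu^x(w)g^x\mid t']=g$,

$$\mathbb E\big[\mu^x(w)\|g^x-g\|^2\big]\le D(t-2w)^2-D(t)^2\to0.$$

Hence $\|f^x-g\|\to0$ in probability. Start the chain at the vertex $x$. By Lemma 3, given $t'$, the statistic $Np(t')g$ has the law of

$$\frac{N\omega g+N\sum_j\omega_jf^x_jg_j}{1+\omega f^x}.$$

The denominator tends to one. Given $t'$ and the matrices, the second term of the numerator has mean $\langle f^x,g\rangle$ and variance at most $\|f^x\|_\infty^2\|g\|^2$. So it tends to $\Delta^2$ in probability.

By (7), the statistic converges in law to $\mathcal N(\Delta^2,\Delta^2)$. Under $\pi$ its limit is $\mathcal N(0,\Delta^2)$. Comparing the probabilities of exceeding $\Delta^2/2$ gives

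$$\liminf d(t-w)\ge\liminf\mathbb Ed(t')\ge G(\Delta).$$

By (15), we may apply this with $t+w$ in place of $t$. ∎

## 3 Applications

### 3.1 The cumulative probit model

We return to (1), so that $a_j=n_j+1\ge2$. The smallest and largest latent variables of category $j$ divide its interval in proportions $(l_j,c_j,r_j)\sim\text{Dirichlet}(1,a_j-2,1)$, where $c_j=0$ if $a_j=2$. Let $U_1,\dots,U_{K-1}$ be independent uniform variables, and set $\alpha_j=(1-U_j)r_j$ and $\beta_j=U_jl_{j+1}$. One iteration is

$$\theta_j'=\alpha_j\theta_{j-1}+(1-\alpha_j-\beta_j)\theta_j+\beta_j\theta_{j+1}.\tag{16}$$

Equivalently, $p'=pM$, where $M$ is the tridiagonal stochastic matrix with $M(j,j+1)=\alpha_j$ and $M(j+1,j)=\beta_j$. Its mean is the matrix $Q$ of Section 1. With $\nabla_jf=f_{j+1}-f_j$, we have $\langle f,(I-Q)f\rangle=\frac12\sum_j(\nabla_jf)^2$. Since $\alpha_j+\beta_j\le1$, the map (16) preserves order, and $f\mapsto Mf$ preserves monotone vectors.

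**Proposition 6**
*The DA procedure satisfies Conditions 1–4 with an absolute constant $\kappa$.*

**Proof** The variables $\xi_jl_j,\xi_jc_j,\xi_jr_j$ are independent gamma variables with shapes $1,a_j-2,1$. Put $S_j=\xi_jr_j+\xi_{j+1}l_{j+1}$ and $V_j=\xi_jr_j/S_j$. Then $V_j$ is uniform and independent of $S_j$. The matrix $F(j,k)=\xi_jM(j,k)$ has entries

$$F(j,j+1)=S_jV_j(1-U_j),\qquad F(j+1,j)=S_j(1-V_j)U_j,$$

$$F(j,j)=S_{j-1}(1-V_{j-1})(1-U_{j-1})+\xi_jc_j+S_jV_jU_j.$$

For $j=1$ the first diagonal term is $\xi_1l_1$, and for $j=K$ the last is $\xi_Kr_K$. Exchanging $U$ and $V$ transposes $F$. Dividing by the sum of the entries gives Condition 1.

In a nonnegative tridiagonal matrix, only the consecutive principal $2\times2$ minors can be negative. Here $M(j,j)M(j+1,j+1)\ge U_jr_j(1-U_j)l_{j+1}=\alpha_j\beta_j$, which gives Condition 2.

Since $Q(j,j)\ge1/2$, the eigenvalues of $Q$ are nonnegative. A nonzero centered vector $g$ changes sign. Summing the increments of $g|g|$ therefore gives

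$$\|g\|_\infty^2\le2\Big(\sum_j(\nabla_jg)^2\Big)^{1/2}\Big(\sum_jg_j^2\Big)^{1/2}.\tag{17}$$

Apply this to $Q^ug$ and use $\max_{0\le r\le1}(1-r)r^{2u}\le1/(2u+1)$. By (4), $\eta(u)\le2(2u+1)^{-1/2}$, which gives Condition 3.

For Condition 4, write

$$(M-Q)f=\sum_j\nabla_jf\,\big\{(a_j\alpha_j-\tfrac12)\delta_j-(a_{j+1}\beta_j-\tfrac12)\delta_{j+1}\big\}.$$

The summands have mean zero, and they are independent when their indices differ by at least two. Also $\mathbb E(a_j\alpha_j)^2\le2/3$ and $\mathbb E(a_{j+1}\beta_j)^2\le2/3$. So the left side of Condition 4 is at most $C\eta(u)\sum_j(\nabla_jf)^2$. On the other hand, conditioning on all $l_j$ and $r_j$ gives

$$\mathrm{Var}\langle Mf,1\rangle\ge\frac1{12}\sum_j(\nabla_jf)^2\,\mathbb E(a_jr_j+a_{j+1}l_{j+1})^2\ge\frac13\sum_j(\nabla_jf)^2.$$

Now use (6). ∎

We begin with bounds for a fixed sample size. Let $b=N-a_m$, so that $b\le2R$. With $\mathrm{osc}f=\max f-\min f$, we have

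$$\|f^\circ\|\le\|f-f_m\|\le\sqrt b\ \mathrm{osc}f.\tag{18}$$

**Proposition 7**
*The spectral gap of the DA procedure is $\lambda$. Moreover*

$$R/2\le1/\lambda\le16R,\qquad d(t)\le C\big(N\sqrt b\,\rho^t\big)^{1/2}.$$

**Proof** The gap is identified by monotonicity, as in [3]. The function $p\mapsto p\phi_1$ is an eigenfunction with eigenvalue $\rho$. Run all initial values with the same maps (16). Every trajectory lies between the two extreme ones, whose expected difference is $O(\rho^t)$. So the transition operator contracts each Lipschitz function to its mean at rate $\rho$. These functions are dense in $L^2(\pi)$ and the operator is self-adjoint, so the gap is $\lambda$.

The discrete Hardy inequality [16] states that, if $g_0=0$ and $w_r\ge0$,

$$\sum_{r\ge1}w_rg_r^2\le4\max_r\Big(r\sum_{s\ge r}w_s\Big)\sum_{r\ge1}(g_r-g_{r-1})^2.$$

Apply it to $f-f_m$ on each side of $m$, using $a_j\le2n_j$. This gives $1/\lambda\le16R$.

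Conversely, let $r$ attain the maximum defining $R$. One side of $m$, say the right, has $k\ge R/(2r)$ observations at distance at least $r$. At least $k$ observations are at most $m$. The vector $g_j=\min\{(j-m)_+,r\}$ has $\|g^\circ\|^2\ge kr^2/2$ and $\langle g,(I-Q)g\rangle=r/2$. Hence $1/\lambda\ge R/2$.

For $x\in\{1,K\}$ the vector $H_t\delta_x$ is monotone, so $\mathbb E\,\mathrm{osc}(H_t\delta_x)=\mathrm{osc}(Q^t\delta_x)\le\rho^t$. By (8), $\mathbb E[1/\mu^x(t)]\le2$. Then (9), (18) and the Cauchy–Schwarz inequality give $\mathbb E\|f^x\|^{1/2}\le(2N\sqrt b\rho^t)^{1/2}$. Finally, $d(t)\le C\,\mathbb E\min\{1,B\}$ by Lemmas 3 and 4. ∎

Theorem 2 covers the case $\lambda\log^2N\to0$. In the remaining cases nearly all observations fall in category $m$, and we need a lower tail bound.

**Lemma 8**
*For $T,h\in[0,1]^K$ and $u\ge0$,*

$$\mathbb E\exp(-u\langle H_tT,h\rangle)\le(1+u)^{-\langle Q^tT,h\rangle}.$$

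**Proof** If $W$ is Dirichlet$(s_1,\dots,s_k)$ with $s=\sum_is_i$, and all $z_i>0$, then $\mathbb E(\sum_iW_iz_i)^{-s}=\prod_iz_i^{-s_i}$ [5]. Jensen's inequality gives

$$\mathbb E\Big(\sum_iW_iz_i\Big)^{-qs}\le\prod_iz_i^{-qs_i}\qquad(0\le q\le1).\tag{19}$$

For a positive vector $z$, put $\tilde z_j=U_jz_j+(1-U_j)z_{j+1}$, $\tilde z_0=z_1$ and $\tilde z_K=z_K$. Then $(Mz)_j=l_j\tilde z_{j-1}+c_jz_j+r_j\tilde z_j$. Apply (19) first to $(l_j,c_j,r_j)$ with $q=T_j$, and then to $(U_j,1-U_j)$ with $q=(T_j+T_{j+1})/2$. This gives

$$\mathbb E\prod_j(Mz)_j^{-a_jT_j}\le\prod_jz_j^{-a_j(QT)_j}.$$

By iteration, the same holds with $H_t$ and $Q^t$. Now let $g=uh$. Then

$$\begin{aligned}\mathbb Ee^{-\langle H_tT,g\rangle}&\le\mathbb E\exp\Big(-\sum_j\xi_jg_j(H_tT)_j\Big)=\mathbb E\exp\Big(-\sum_j\xi_jT_j(H_tg)_j\Big)\\&=\mathbb E\prod_j\big(1+T_j(H_tg)_j\big)^{-a_j}\le\mathbb E\prod_j\big(H_t(1+g)\big)_j^{-a_jT_j}\le\prod_j(1+uh_j)^{-a_j(Q^tT)_j}.\end{aligned}$$

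The first step is Jensen's inequality, and the second is Condition 1 for $H_t$. The fourth uses $1+qy\ge(1+y)^q$ for $y\ge0$ and $q\in[0,1]$. The same inequality applied to $1+uh_j$ completes the proof. ∎

**Proposition 9**
*Suppose that $N\to\infty$, $\lambda\to0$ and $\liminf\lambda\log^2N>0$. Then $t_{\rm mix}(\varepsilon)\sim t^*\sim\lambda^{-1}\log N$ for every $\varepsilon\in(0,1)$.*

**Proof** Here $b\le4/\lambda=N^{o(1)}$. By (18), $\|\phi_1\|_\infty^2\ge1/(4b)$, so (4) and (5) give $t^*\sim\lambda^{-1}\log N$. The upper bound on $t_{\rm mix}(\varepsilon)$ follows from Proposition 7.

For the lower bound we kill the mass that reaches $m$. The vector $\phi_1-\phi_1(m)$ vanishes at $m$ and has Rayleigh quotient at most $\lambda$ for $I-Q$. So the restriction $\hat Q$ of $Q$ to one side of $m$, say $\{1,\dots,m-1\}$, has top eigenvalue $1-\gamma$ with $0<\gamma\le\lambda$. The test vector $m-j$ shows that $\gamma\le m^{-2}$.

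Let $h$ be the positive eigenvector of $\hat Q$, with $h_1=1$ and $h_m=0$. The eigenvalue equation shows that $h$ is decreasing and concave. Thus $h_j\ge(m-j)/m$.

Let $\hat M_s$ be the same restriction of $M_s$. Lemma 8 remains true for $\hat M_s$ and $\hat Q$. Indeed, apply it to the categories $1,\dots,m$ with $T_m=h_m=0$, and let $a_m\to\infty$. This makes $m$ absorbing and does not change the law of $\hat M_s$. By the same limit, $\hat M_s$ preserves nonnegative nonincreasing vectors.

Put $\ell=\lceil1/\gamma\rceil$. For a positive nonincreasing vector $T$ on $\{1,\dots,m-1\}$, define $\sigma(T)=\langle T,h\rangle/T_1$, which is at least $2$. Normalize so that $T_1=1$, and set

$$T'=\hat M_\ell\cdots\hat M_1T,\qquad Y=\langle T',h\rangle,\qquad s=\mathbb EY=(1-\gamma)^\ell\sigma(T).$$

For small $\gamma$ we have $s\ge\sigma(T)/4\ge1/2$. By Lemma 8, the Laplace transform of $Y$ is at most that of a gamma variable $\zeta$ of shape $s$. Since $\log y=\int_0^\infty(e^{-u}-e^{-uy})\,du/u$,

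$$\mathbb E\log(Y/s)\ge\mathbb E\log(\zeta/s)\ge-1/s\ge-4/\sigma(T).\tag{20}$$

The same bound gives $\mathbb P(Y\le\delta s)\le e(1+1/(\delta s))^{-s}\le e\sqrt\delta$ for $\delta>0$.

The vector $(2(m-j))_j$ is mapped to $\delta_1$ by $I-\hat Q$, and $(\hat Q^uT)_1=\max\hat Q^uT$ is nonincreasing in $u$. Hence

$$\mathbb ET_1'\le\frac1\ell\sum_{u\ge0}(\hat Q^uT)_1=\frac2\ell\sum_j(m-j)a_jT_j\le2m\gamma\,\sigma(T)\le8\sqrt\gamma\,s.$$

Since $1/\sigma(T')=T_1'/Y\le1$, the choice $\delta=\gamma^{1/3}$ yields

$$\mathbb E[1/\sigma(T')]\le e\sqrt\delta+8\sqrt\gamma/\delta\le11\gamma^{1/6}.\tag{21}$$

Consider the mean-one martingale $X_t=(1-\gamma)^{-t}\langle\hat M_t\cdots\hat M_11,h\rangle/\langle1,h\rangle$. Applying (20) and (21) to successive blocks gives

$$\mathbb E\log X_{k\ell}\ge-2-44k\gamma^{1/6}.$$

Also $\mathbb E(\log X_{k\ell})_+\le1$. So $k^{-1}\log X_{k\ell}\to0$ in probability whenever $k\to\infty$.

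Fix $r\in(0,1)$, take $k=\lceil r\log N\rceil$, and start the chain at $p_j\propto a_jh_j1_{\{j<m\}}$. The mass $1-p_m(k\ell)$ is at least $p\hat M_1\cdots\hat M_{k\ell}1$. This has the law of

$$(1-\gamma)^{k\ell}X_{k\ell}=N^{-r+o_{\mathbb P}(1)}.$$

Under $\pi$, the mean of $1-p_m$ is $b/N=N^{-1+o(1)}$. Hence $d(k\ell)\to1$, and $k\ell\ge r\lambda^{-1}\log N$. ∎

In the last case the mixing time is governed by a Lyapunov exponent. Let $\hat M_s$ now denote $M_s$ with row and column $m$ deleted, and let $Z_t$ be the largest row sum of $\hat M_1\cdots\hat M_t$. The law of $\hat M_s$ does not depend on $a_m$. By the Furstenberg–Kesten theorem [10], $-t^{-1}\log Z_t$ converges almost surely to a constant $\chi$. It is positive because $\mathbb EZ_t$ decays exponentially. It is finite because $\mathbb E\log M(j,j)>-\infty$.

**Proposition 10**
*Fix $K$, $m$ and $(a_j)_{j\ne m}$, and let $a_m\to\infty$. Then $t_{\rm mix}(\varepsilon)\sim\chi^{-1}\log N$ for every $\varepsilon\in(0,1)$.*

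**Proof** Start with equal mass on the categories other than $m$. Then $1-p_m(t)\ge Z_t/K$, whereas $1-p_m$ has mean $O(1/N)$ under $\pi$. This gives the lower bound.

A path that is outside $m$ at time $s$ has either avoided $m$ or left it at some step. Hence the oscillation of any vector is contracted by $M_1\cdots M_s$ by a factor of at most

$$\max_j\{1-(M_1\cdots M_s)(j,m)\}\le Z_s+\sum_{u=1}^s(1-M_u(m,m)).$$

The last sum has mean at most $s/a_m$. For $r\in(1,2)$ and $s=\lceil r\log N/(2\chi)\rceil$, the factor is therefore at most $N^{-r/2+o_{\mathbb P}(1)}$.

Using two such blocks, $\mathrm{osc}(H_{2s}\delta_x)\le N^{-r+o_{\mathbb P}(1)}$. By (8), (9) and (18), $B\to0$ in probability. Lemmas 3 and 4 give $d(2s)\to0$. ∎

**Proof of Theorem 1** Recall that $n\le N\le2n$ and that $1/\lambda$ is comparable to $R$. If $\lambda\log^2N\to0$, Theorem 2 and Proposition 6 give the profile. By (5), we then have $t_{\rm mix}(\varepsilon)=t^*+O(1/\lambda)$ and $\lambda t^*\ge(\frac12+o(1))\log N$. This proves claim 3.

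Every sequence with $n\to\infty$ has a subsequence to which claim 3 or Proposition 9 applies, or along which $\lambda$ is bounded below. In the last case $b$ is bounded, so a further subsequence is covered by Proposition 10. This proves claim 1. It also proves claim 2, since $R\to\infty$ excludes the last case.

The upper bound on $t_{\rm mix}(1/4)$ follows from Proposition 7. If the lower bound failed, there would be a sequence with $t_{\rm mix}(1/4)/(R\log n)\to0$. It would have $n\to\infty$, because $t_{\rm mix}(1/4)\ge1$. This contradicts each of the three cases above. ∎

Two examples illustrate the theorem.

For binary data with $a_1\le a_2$,

$$\lambda=\frac1{2a_1}+\frac1{2a_2},\qquad D(t)^2=\frac{Na_2}{a_1}\rho^{2t}.$$

If $a_1\to\infty$, the cutoff is at $(2\lambda)^{-1}\log(Na_2/a_1)$. If $a_1$ is fixed, then $\chi=-\mathbb E\log(1-\alpha_1)>-\log(1-1/(2a_1))$ by Jensen's inequality. The cutoff then occurs before $t^*$ by a constant factor.

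For equal counts $a_j\equiv a$,

$$1-\rho_k=\frac{1-\cos(k\pi/K)}a,\qquad\phi_k(j)=\sqrt{\frac2N}\cos\frac{k\pi(j-1/2)}K\qquad(k\ge1).\tag{22}$$

Since $1-\rho_k\ge4k^2\lambda/\pi^2$, only $k=1$ contributes to (4) near $t^*$. So for any $K=K_n$ and fixed real $s$,

$$d\big(\lfloor\lambda^{-1}(\tfrac12\log N+s)\rfloor\big)=G\big(\sqrt2\cos(\pi/2K)\,e^{-s}\big)+o(1).$$

If $K\to\infty$, the cutoff is at $\pi^{-2}NK\log N$.

### 3.2 The adjacent walk

Fix $a>0$ and let $0=\theta_0\le\theta_1\le\dots\le\theta_K=1$. In the adjacent walk, each $\theta_j$ with $0<j<K$ is replaced at rate one by $\theta_{j-1}+W(\theta_{j+1}-\theta_{j-1})$, where $W\sim\text{Beta}(a,a)$. The invariant law of the spacings is Dirichlet$(a,\dots,a)$. For $a\ge1$, cutoff at $\pi^{-2}K^2\log K$ was proved in [3].

**Theorem 11**
*For every fixed $a>0$ and real $s$, the adjacent walk satisfies*

$$\lim_{K\to\infty}d\Big(\frac{K^2}{\pi^2}\big(\log(aK)+2s\big)\Big)=2\Phi\big(e^{-s}/\sqrt2\big)-1.$$

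**Proof** An update multiplies $p$ by the identity matrix with its $\{j,j+1\}$ block replaced by two rows equal to $(W,1-W)$. This matrix has nonnegative $2\times2$ minors. It satisfies Condition 1, by exchanging $W$ with $\omega_j/(\omega_j+\omega_{j+1})$.

Let $M$ be the product of the updates in one unit of time. Condition 2 passes to products. So does Condition 1, by the proof of Lemma 3, because the reversed sequence of updated sites has the same law as the original one.

We have $Q=e^{-\mathcal L}$, where $\langle f,\mathcal Lf\rangle=\frac a2\sum_j(\nabla_jf)^2$. Condition 3 follows from (17) as before.

For Condition 4, let $T(r)$, $0\le r\le1$, be obtained from $T(0)=f$ by left multiplication with the updates. Then $T(1)$ has the law of $Mf$. An update at $j$ adds $a\nabla_jT\,\{(1-W)\delta_j-W\delta_{j+1}\}$ to $T$. Put $I=\int_0^1\mathbb E\sum_j(\nabla_jT(r))^2dr$. The quadratic variations of the martingales $e^{-(u+1-r)\mathcal L}T(r)^\circ$ and $\langle T(r),1\rangle$ give

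$$\mathbb E\|(Q^u(M-Q)f)^\circ\|^2\le a^2\eta(u)I,\qquad\mathrm{Var}\langle Mf,1\rangle=\frac{a^2}{2a+1}I.$$

By (6), Condition 4 holds with $\kappa$ depending only on $a$.

The eigenvalues of $\mathcal L$ are $1-\cos(k\pi/K)$, with the eigenvectors in (22). So Theorem 2 applies. At the integer times next to the stated time, $D\to\sqrt2e^{-s}$. Monotonicity of $d$ completes the proof. ∎

We end by relating Theorem 1 to the two orders compared in [12]. Under stationarity, (16) gives $\mathbb E|\theta_j'-\theta_j|\le1/N$ for every cutpoint and every data set. This is local degeneracy of order $\sqrt n$, and for balanced binary data the relaxation time is of the order of its square. For equal counts in $K$ categories, the same bound on the step holds, but the relaxation time is of order $nK$. The size of one step therefore does not determine the required run length, whereas the statistic $R$ determines its order for every data set covered by Theorem 1.
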